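\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\calclayout

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\spn}{span}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title[Projection Algorithms under Almost Cyclic Control]{The Last Iterate of Projection Algorithms under Almost Cyclic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Subgradient projection algorithms minimize a finite sum of convex functions over the intersection of $M$ closed convex subsets of a Hilbert space by projecting onto one set at a time. We study the $n$th iterate when every set occurs among any $p$ consecutive projections. For Lipschitz functions, a problem with Lagrange multipliers, and stepsizes $k^{-a}$ with $1/2<a<1$, we show that the distance to each set and the objective error are $O(n^{-c/p})$, where $c>0$ depends only on $a$. Conversely, for each $M\ge100$ we construct $M$ subspaces of $\ell_2$, an objective and an order of projections with $p=M+1$ for which both errors are at least $n^{-50/M}$ infinitely often, whatever the stepsizes. Thus the worst-case exponent is of order $1/M$ when $M<p=O(M)$, although cyclic projections ($p=M$) onto subspaces have exponent $1/2$ for every $M$. For the distance to the sets, the exponent is below $1/2$ already for three subspaces and $p=4$.
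\end{abstract}

\maketitle

\section{Introduction}

Let $C_1,\dots,C_M$, $M\ge2$, be closed convex subsets of a real Hilbert space $\HH$, and let $f_1,\dots,f_N:\HH\to\RR$ be convex functions. We consider the problem
\begin{equation}\label{min:f}
\min_{x\in C:=\bigcap_{i=1}^M C_i}\ f(x):=\sum_{j=1}^N f_j(x).
\end{equation}
Its solution set $S^*$ is assumed to be nonempty, and its optimal value is denoted by $f^*$. We measure the infeasibility of a point by the residual
$$
r(x):=\max_{1\le i\le M}d_{C_i}(x).
$$

When the projections $P_{C_i}$ are easy to compute and $P_C$ is not, it is natural to alternate subgradient steps with projections onto single sets. Given stepsizes $\lambda_k>0$ and a \emph{control} $i_0,i_1,\ldots\in\{1,\dots,M\}$, one iterates
\begin{equation}\label{PA}\tag{PA}
\begin{cases}
x_{k,0}=x_k,\\
x_{k,j}=x_{k,j-1}-\lambda_kv_{k,j},\quad v_{k,j}\in\partial f_j(x_{k,j-1}),\quad j=1,\dots,N,\\
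x_{k+1}=P_{C_{i_k}}x_{k,N}.
\end{cases}
\end{equation}
We say that the control has \emph{gap $p$} if any $p$ consecutive terms include all of $1,\dots,M$. Such controls are called almost cyclic, intermittent or quasi-periodic. The controls with gap $M$ are exactly the cyclic ones, so gap $M+1$ is the smallest possible departure from a cyclic order. If the sets are visited in sweeps, with an arbitrary permutation in each sweep, then the control has gap $2M-1$.

Building on the work of De Pierro and Helou Neto \cite{DN2009}, Xu and Roshchina \cite{XR} proved that bounded runs of the cyclic version of \eqref{PA} satisfy $f(x_k)\to f^*$ in finite dimensions, under standard conditions on the subgradients and stepsizes. At the end of their Section~5 they point out that the analysis extends to almost cyclic controls. This agrees with the classical theory of the feasibility problem, which is the case $f=0$. There almost cyclic controls enjoy the same qualitative theorems as cyclic ones: weak convergence for convex sets \cite{BB1996}, and norm convergence for subspaces \cite{Sakai}. In this paper we ask whether they also enjoy the same rates, when neither the dimension nor the regularity of the intersection is restricted.

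For cyclic projections onto any number of closed subspaces, Reich and Zalas \cite[Theorem~4.3]{RZ} proved, using a result of Badea and Seifert \cite{BS}, that
\begin{equation}\label{eq:RZ}
r(x_n)=o(n^{-1/2}),
\end{equation}
and that the exponent $1/2$ is optimal. For cyclic projections onto convex sets they obtained $o(n^{-1/4})$ \cite[Theorem~3.2]{RZ}. Neither exponent depends on $M$. Up to a logarithm, $n^{-1/2}$ is also the rate of the last iterate of the subgradient method \cite{SZ,HLPR,ZG} and of its incremental versions with Lipschitz components \cite{LRVZ,LZ}. These last results do not cover separate projections onto several sets.

We show that almost cyclic controls behave differently. The last iterate still converges at a polynomial rate, but the exponent tends to zero as the number of sets grows, even for gap $M+1$.

For the positive result we assume that each $f_j$ is $L_j$-Lipschitz, we put $L:=\sum_jL_j$, and we assume that for some $\Lambda\ge0$
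\begin{equation}\label{eq:mult}
f(x)+\Lambda\, r(x)\ge f^*\quad\text{for all }x\in\HH.
\end{equation}
This holds whenever \eqref{min:f} has Lagrange multipliers (see Section~\ref{sec:prelim}). For $f=0$ it holds with $L=\Lambda=0$, for arbitrary sets with a common point.

\begin{theorem}\label{th:upper}
Let each $f_j$ be $L_j$-Lipschitz and let \eqref{eq:mult} hold. Let $\{x_k\}$ be generated by \eqref{PA} with nonincreasing stepsizes and a control with gap $p$. For $n\ge p$ put
$$
\alpha:=\frac1{34p},\qquad D^2:=d_{S^*}^2(x_0)+p^2(L+\Lambda)^2\sum_{k<n}\lambda_k^2 .
$$
Then
\begin{equation}\label{eq:up1}
r(x_n)\le 9\sqrt p\,D\,n^{-\alpha},
\end{equation}
and, if $L>0$,
\begin{equation}\label{eq:up2}
-\Lambda\, r(x_n)\le f(x_n)-f^*\le 51\sqrt p\,LD\Big(\frac{D}{Ln\lambda_n}\Big)^{\alpha}.
\end{equation}
\end{theorem}

For $\lambda_k=(k+1)^{-a}$ with $1/2<a<1$, the theorem gives $r(x_n)=O(n^{-\alpha})$ and $|f(x_n)-f^*|=O(n^{-(1-a)\alpha})$. Our main result is that the factor $1/p$ in these exponents is unavoidable, even for linear constraints, and that no choice of stepsizes removes it.

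\begin{theorem}\label{th:lower}
Let $M\ge100$ and $N=1$.
\begin{enumerate}
\item[(i)] There exist closed subspaces $C_1,\dots,C_M$ of $\ell_2$, a $1$-Lipschitz convex function $f\ge0$ with $f(0)=0$, a point $x_0$ with $\|x_0\|\le1$, and a control with gap $M+1$, such that every run of \eqref{PA}, with any stepsizes, satisfies
\begin{equation}\label{eq:low}
r(x_n)\ge n^{-50/M}\quad\text{and}\quad f(x_{n+1})-f^*\ge n^{-50/M}
\end{equation}
for infinitely many $n$. The control is a concatenation of permutations of $\{1,\dots,M\}$, and consecutive permutations differ by at most one transposition of neighbours.
\item[(ii)] For every sufficiently large $n$ there are such subspaces, $f$ and $x_0$ in a space of dimension $O(\log n)$, and a control with gap $M+1$, for which \eqref{eq:low} holds at this $n$ with any stepsizes.
\end{enumerate}
\end{theorem}

These problems satisfy the assumptions of Theorem~\ref{th:upper} with $L=1$ and $\Lambda=0$.

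To summarize the consequences for the feasibility problem, let $W_{M,p}(n)$ be the supremum of $r(x_n)$ over all runs with $f=0$, $M$ sets in any Hilbert space, $d_C(x_0)\le1$ and a control with gap $p$. Define the worst-case exponent
$$
\theta(M,p):=\sup\{t\ge0: W_{M,p}(n)=O(n^{-t})\}.
$$

\begin{theorem}\label{th:exponent}
There is an absolute constant $\eps_0>0$ such that
$$
\frac1{34p}\le\theta(M,p)\le\min\Big\{\frac{50}M,\ \frac12-\eps_0\Big\}\quad\text{whenever }3\le M<p.
$$
Moreover, $\theta(3,p)\le3/\ln p$ for $p\ge4$. The upper bounds remain valid if only linear subspaces are admitted.
\end{theorem}

In particular, $\theta(M,p)$ is of exact order $1/M$ for $M<p\le2M$. For three or more subspaces, a bound on the gap guarantees \eqref{eq:RZ} only if it forces the control to be cyclic. We have not optimized the numerical constants, and we do not determine the order of $\theta(M,p)$ when $p$ is much larger than $M$.

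Some of our tools have a history. Comparing the last iterate with earlier iterates, rather than with a solution, is the technique of \cite{SZ,ZG}. In our setting the earlier iterates are infeasible, and we control the resulting error by Hardy's inequality. The proof of Theorem~\ref{th:lower} passes a vector along a chain of quarter turns, with the odd and the even turns served by separate groups of subspaces. This layout comes from the examples of divergent products of projections due to Paszkiewicz, Kopeck\'a and M\"uller \cite{Pas,KM,KP}, whose controls necessarily have unbounded gaps by \cite{Sakai}. We must use every subspace in every sweep, so we switch a turn on and off by changing only the order of the subspaces.

Section~\ref{sec:prelim} contains the preliminaries. Theorems~\ref{th:upper}, \ref{th:lower} and~\ref{th:exponent} are proved in Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:three}, respectively. Section~\ref{sec:gen} gives consequences for norm convergence and for block coordinate descent.

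\section{Notation and Preliminaries}\label{sec:prelim}

We write $t_+:=\max\{t,0\}$. Complex Hilbert spaces are regarded as real ones by taking the real part of the inner product, which does not change the projection onto a complex subspace. A finite control with gap $p$ and length at least $p$ is extended to an infinite one by the rule $i_k=i_{k-p}$.

The following estimate combines the inequality of Nedi\'c and Bertsekas \cite[Lemma~2.1]{NB2001} with a projection step. The point $y$ need not be feasible.

\begin{lemma}\label{le:step}
Let each $f_j$ be $L_j$-Lipschitz, let $\{x_k\}$ be generated by \eqref{PA}, and put $a_k:=\|x_{k,N}-x_{k+1}\|$. Then $\|x_{k,N}-x_k\|\le\lambda_kL$, and for all $y\in\HH$
$$
\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\lambda_k[f(x_k)-f(y)]+\lambda_k^2L^2-a_k^2+2a_kr(y).
$$
\end{lemma}

\begin{proof}
We have $\|x_{k,j}-x_k\|\le\lambda_k\sum_{l\le j}L_l$. Hence the subgradient inequality gives
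$$
\|x_{k,j}-y\|^2\le\|x_{k,j-1}-y\|^2-2\lambda_k[f_j(x_k)-f_j(y)]+\lambda_k^2\Big(L_j^2+2L_j\sum_{l<j}L_l\Big).
$$
When we sum over $j$, the last terms add up to $\lambda_k^2L^2$. Next,
$$
\|x_{k+1}-y\|^2=\|x_{k,N}-y\|^2-a_k^2+2\langle x_{k,N}-x_{k+1},\,y-x_{k+1}\rangle .
$$
The inner product becomes nonpositive if $y$ is replaced by $P_{C_{i_k}}y$, so it is at most $a_kr(y)$.
\end{proof}

Suppose that \eqref{min:f} has Lagrange multipliers, that is, there are $z\in S^*$ and vectors $u_i$ normal to $C_i$ at $z$ with $-\sum_iu_i\in\partial f(z)$. Then
$$
f(x)\ge f^*-\sum_i\langle u_i,x-z\rangle\ge f^*-\sum_i\|u_i\|\,d_{C_i}(x),
$$
so \eqref{eq:mult} holds with $\Lambda=\sum_i\|u_i\|$.

We also use Hardy's inequality \cite[Theorem~326]{HLP}: for nonnegative $t_1,\dots,t_J$,
\begin{equation}\label{eq:hardy}
\sum_{j=1}^J\Big(\frac1j\sum_{i\le j}t_i\Big)^2\le4\sum_{j=1}^Jt_j^2 .
\end{equation}

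\section{Rates of Asymptotic Feasibility and Convergence}\label{sec:upper}

The proof of Theorem~\ref{th:upper} shows that only a small share of the decrease in Lemma~\ref{le:step} can take place near the end of a run. This rests on a lemma about sequences.

\begin{lemma}\label{le:hardy}
Let $p\ge2$, let $w_1,\dots,w_J\ge0$, and put $E_j:=w_1+\dots+w_j$. If
\begin{equation}\label{eq:hyp}
E_j\le2jw_j+8p\sqrt{w_j}\sum_{i\le j}\sqrt{w_i},\qquad1\le j\le J,
\end{equation}
then
$$
E_h\le \mathrm e\,E_J\Big(\frac{h+1}{J+1}\Big)^{1/(17p)},\qquad 1\le h\le J.
$$
\end{lemma}

\begin{proof}
We may assume $E_h>0$. Put $g_j:=1/h$ for $j\le h$ and $g_j:=w_j/E_j$ for $j>h$. Since $\sum_{i\le h}\sqrt{w_i}\le\sqrt{hE_h}$, for $j>h$ we have $\sum_{i\le j}\sqrt{w_i}\le\sqrt{E_j}\sum_{i\le j}\sqrt{g_i}$. Dividing \eqref{eq:hyp} by $jE_j$ gives
$$
\frac1j\le2g_j+8p\sqrt{g_j}\cdot\frac1j\sum_{i\le j}\sqrt{g_i},\qquad h<j\le J.
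$$
We sum these inequalities and apply the Cauchy--Schwarz inequality and \eqref{eq:hardy}. As $g_j=1-E_{j-1}/E_j\le\ln(E_j/E_{j-1})$ for $j>h$, the result is
$$
\ln\frac{J+1}{h+1}\le(2+16p)\sum_{j=1}^Jg_j\le17p\Big(1+\ln\frac{E_J}{E_h}\Big),
$$
which is the claim.
\end{proof}

For the rest of this section we work under the assumptions of Theorem~\ref{th:upper}. We divide the run into blocks, \emph{numbered backwards} from $n$. Let $J:=\lfloor n/p\rfloor$, $s_j:=n-jp$, and $I_j:=\{s_j,\dots,s_{j-1}-1\}$ for $1\le j\le J$. With all sums taken over $k\in I_j$, put
$$
A_j:=\sum a_k^2,\quad B_j:=\sum\lambda_k^2,\quad\sigma_j:=\sum\lambda_k,\quad F_j:=2\sum\lambda_k(f(x_k)-f^*)_+ .
$$
Finally, let $G:=2p(L+\Lambda)$ and
$$
w_j:=\tfrac12A_j+F_j+G^2B_j,\qquad E_j:=w_1+\dots+w_j .
$$

\begin{lemma}\label{le:blocks}
Let $1\le j\le J$, and let $y_j$ minimize $f$ over $\{x_k:k\in I_j\}$. Then
\begin{enumerate}
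\item[(i)] $r(x_k)\le\sqrt{3pw_j}$ for $s_j\le k\le s_{j-1}$;
\item[(ii)] $d_{S^*}^2(x_n)+E_J\le8D^2$;
\item[(iii)] $\|x_n-y_j\|^2+E_j\le2jw_j+8p\sqrt{w_j}\sum_{i\le j}\sqrt{w_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The polygonal path through $x_{s_j},\dots,x_{s_{j-1}}$ meets every set $C_i$, because the control has gap $p$. Its length is at most
$$
\ell_j:=\sqrt p\,\big(\sqrt{A_j}+L\sqrt{B_j}\big)\le\sqrt{3pw_j}.
$$
Hence $r\le\ell_j$ along the path.

(ii) By \eqref{eq:mult} and the inequality $\sigma_j\le\sqrt{pB_j}$,
$$
2\sum_{k\in I_j}\lambda_k(f^*-f(x_k))_+\le2\Lambda\ell_j\sigma_j\le\tfrac12A_j+(2p^2\Lambda^2+2p\Lambda L)B_j .
$$
We have $L^2+2p^2\Lambda^2+2p\Lambda L\le G^2$ and $\sum_{k\in I_j}a_k\le\sqrt{2pw_j}$. Summing Lemma~\ref{le:step} over $I_j$ therefore gives, for every $y\in\HH$,
\begin{equation}\label{eq:block}
\begin{split}
\|x_{s_{j-1}}-y\|^2+w_j\le{}&\|x_{s_j}-y\|^2+2G^2B_j\\
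&+2\sigma_j[f(y)-f^*]+2r(y)\sqrt{2pw_j}.
\end{split}
\end{equation}
Take $y=z:=P_{S^*}x_0$, for which the second line vanishes, and sum over $j$. Since $s_J<p$,
$$
\|x_{s_J}-z\|^2\le\Big(\|x_0-z\|+L\sum_{k<s_J}\lambda_k\Big)^2\le2d_{S^*}^2(x_0)+2pL^2\sum_{k<s_J}\lambda_k^2,
$$
and (ii) follows.

(iii) Take $y=y_j$ and sum \eqref{eq:block} over the blocks $i=1,\dots,j$. The stepsizes are nonincreasing, so $B_i\le B_j$ and $\sigma_i\le\sigma_j$ for these $i$. By the choice of $y_j$,
$$
2G^2B_i+2\sigma_i[f(y_j)-f^*]\le2G^2B_j+F_j\le2w_j .
$$
Both $\|x_{s_j}-y_j\|$ and $r(y_j)$ are at most $\sqrt{3pw_j}$. Thus
$$
\|x_n-y_j\|^2+E_j\le3pw_j+2jw_j+2\sqrt6\,p\sqrt{w_j}\sum_{i\le j}\sqrt{w_i}.
$$
It remains to note that $3+2\sqrt6<8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Lemma~\ref{le:blocks}(iii) we may apply Lemma~\ref{le:hardy}. Together with Lemma~\ref{le:blocks}(ii) and $(h+1)/(J+1)\le2hp/n$, it gives
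\begin{equation}\label{eq:Eh}
E_h\le23D^2(hp/n)^{2\alpha},\qquad1\le h\le J.
\end{equation}
By Lemma~\ref{le:blocks}(i), $r(x_n)\le\sqrt{3pE_1}\le\sqrt{69p}\,D\,(p/n)^\alpha$. Since $p^\alpha<1.02$, this proves \eqref{eq:up1}.

The left inequality in \eqref{eq:up2} is \eqref{eq:mult}. For the right one, put $u:=D/(Ln\lambda_n)$. If $u>1$, it follows from $f(x_n)-f^*\le Ld_{S^*}(x_n)\le\sqrt8LD$.

Let $u\le1$. As $D\ge pL\lambda_n$, we have $u\ge p/n$. Hence $h:=\lfloor un/p\rfloor$ satisfies $1\le h\le J$ and $un/2\le hp\le un$. Choose $j\le h$ with $w_j\le E_h/h$. Lemma~\ref{le:blocks}(iii) and the Cauchy--Schwarz inequality give
$$
\|x_n-y_j\|^2\le2jw_j+8p\sqrt{jw_jE_j}\le9pE_h ,
$$
while
$$
f(y_j)-f^*\le\frac{F_j}{2\sigma_j}\le\frac{E_h}{2hp\lambda_n}\le\frac{E_h}{un\lambda_n}=\frac{LE_h}D .
$$
By \eqref{eq:Eh}, $E_h\le23D^2u^{2\alpha}$. Consequently
$$
f(x_n)-f^*\le15\sqrt p\,LDu^\alpha+23LDu^{2\alpha},
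$$
which implies \eqref{eq:up2}.
\end{proof}

\section{Slow Convergence with Gap $M+1$}\label{sec:lower}

Throughout this section $M\ge100$ is fixed and $\beta:=48/M<1/2$. Constants, including those in $O(\cdot)$, may depend on $M$ but on nothing else. A \emph{sweep} is a permutation of $\{1,\dots,M\}$. We call a concatenation of sweeps \emph{gradual} if consecutive sweeps differ by at most one transposition of neighbours. A gradual control has gap $M+1$, since each index moves by at most one position from one sweep to the next.

Theorem~\ref{th:lower} will be deduced from the next lemma. It produces a very long run of projections that ends with a comparatively large step in a new direction.

\begin{lemma}\label{le:relay}
There is $c>0$ with the following property. For every $J\ge3$ there exist subspaces $C_1,\dots,C_M$ of $\RR^{3J+7}$, orthogonal unit vectors $e_0$ and $e_J$ with $r(e_0)\le2^{1-J}$, and a finite gradual control, such that the orbit $y_0=e_0$, $y_{k+1}=P_{C_{i_k}}y_k$ satisfies
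\begin{equation}\label{eq:jump}
\langle y_{k_J+1},e_J\rangle\ge\max_{k\le k_J}\langle y_k,e_J\rangle+\delta_J,\qquad\delta_J:=c\,4^{-\beta J},
\end{equation}
for some $k_J\ge c\,4^J$. The control begins and ends with the same sweep, and this sweep does not depend on $J$.
\end{lemma}

The orbit will turn $e_0$ into $e_1$, then $e_1$ into $e_2$, and so on. Each quarter turn is four times as fast as the preceding one and loses only a fraction $O(1/M)$ of the length of the vector.

\subsection{The Subspaces}

Let $m:=\lfloor M/4\rfloor$, $\zeta:=\exp(2\pi\ii/m)$ and $\tau:=\tan(\pi/m)$. Since $m\ge25$ and $m\ge0.2425M$, we have $\tau\le1.006\pi/m\le13.1/M$. Therefore
\begin{equation}\label{eq:tau}
\exp(-25\pi\tau/16)>4^{-\beta}.
\end{equation}
Let $\eps_*\in(0,1/4)$ be a constant to be fixed below, and put
$$
\eps_j:=4^{j-J}\eps_*,\qquad0\le j\le J+1.
$$
Let $X$ have the orthonormal basis $e_{-1},e_0,\dots,e_{J+1}$, and let
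$$
\HH:=X\oplus Y_0\oplus\dots\oplus Y_{J+1},\qquad \dim Y_j=2 .
$$
For $0\le j\le J+1$ we identify the plane $X_j:=\spn\{e_{j-1},e_j\}$ with $\CC$ by $e_{j-1}\leftrightarrow1$ and $e_j\leftrightarrow\ii$, and we identify $X_j\oplus Y_j$ with $\CC^2$. Planes $X_j$ whose indices have the same parity are mutually orthogonal.

Consider the unit vectors $(\sqrt{1-\eps_j},\sqrt{\eps_j}\,\zeta^{-l})$, $0\le l<m$. Let $u_{j,l}\in X_j\oplus Y_j$ be their images under a unitary map that sends the first of them to $(1,0)$. Then $\CC u_{j,0}=X_j$, and
\begin{equation}\label{eq:lines}
P_{\CC u_{j,l'}}u_{j,l}=(1-\eps_j+\eps_j\zeta^{\,l'-l})\,u_{j,l'} .
\end{equation}
For a parity $s\in\{0,1\}$, let $X^s$ be the span of those basis vectors of $X$ that lie in no plane $X_j$ with $j\equiv s\pmod2$. Put
$$
V_{s,l}:=X^s\oplus\bigoplus_{j\equiv s}\CC u_{j,l},\qquad0\le l<m .
$$
Note that $V_{s,0}=X$. The list $C_1,\dots,C_M$ consists of two copies of each $V_{s,l}$ and $M-4m$ further copies of $X$. Since $e_0\in X_0\cap X_1$, formula \eqref{eq:lines} gives $r(e_0)^2\le4\eps_1\le4^{1-J}$.

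A \emph{loop} of parity $s$ consists of the projections onto $V_{s,1},\dots,V_{s,m-1}$ in some order, followed by the projection onto $V_{s,0}=X$. A loop fixes $X^s$ pointwise. By \eqref{eq:lines}, on each $X_j$ with $j\equiv s$ it is multiplication by a complex number $1+O(\eps_j)$. For the increasing order this number is
$$
z_j:=(1-\eps_j+\eps_j\zeta)^m,
$$
and for the decreasing order it is $\bar z_j$. (The rotation produced by a closed chain of complex lines is known in optics as the Pancharatnam phase \cite{Pan}.)

Each of our sweeps consists of two odd loops, two even loops and the $M-4m$ remaining copies of $X$. The first loop of each parity is always increasing. We call a parity \emph{active} if its second loop is increasing, and \emph{idle} if its second loop is decreasing. Put $\eta_j:=2m\eps_j\sin(2\pi/m)$. The two loops of parity $s$ together multiply $X_j$, $j\equiv s$, by
\begin{equation}\label{eq:modes}
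\begin{aligned}
z_j^2&=1+\eta_j(\ii-\tau)+O(\eps_j^2)&&\text{if $s$ is active},\\
|z_j|^2&=1-\eta_j\tau+O(\eps_j^2)&&\text{if $s$ is idle}.
\end{aligned}
\end{equation}
In particular, an idle pair of loops acts on $X$ as a \emph{diagonal} matrix.

\subsection{The Control}

The control consists of phases $j=1,\dots,J$. Throughout phase $j$ the parity opposite to that of $j$ is idle. The phase starts with the sweep in which both parities are idle. We then reverse the second loop of the parity of $j$ by a fixed sequence of at most $m^2$ transpositions of neighbours, one per sweep, so that this parity becomes active. The active sweep is performed $\lceil\pi/(2\eta_j)\rceil$ times. Finally we undo the transpositions, again one per sweep. The resulting control is gradual.

In phase $j$ each pair of loops leaves both $X_j$ and $\spn\{e_{-1},\dots,e_{j-2}\}$ invariant. Let $T_j$ be the restriction to $X_j$ of the product of all projections in this phase.

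\begin{proposition}\label{prop:transfer}
If $\eps_*$ is sufficiently small, depending only on $M$, then
$$
\kappa_j:=\langle T_je_{j-1},e_j\rangle\ge4^{-\beta},\qquad1\le j\le J.
$$
\end{proposition}

\begin{proof}
We have $e_{j-1}\in X_{j-1}$ and $e_j\in X_{j+1}$, while $\eta_{j-1}=\eta_j/4$ and $\eta_{j+1}=4\eta_j$. By \eqref{eq:modes}, an active sweep of phase $j$ therefore acts on $X_j$, in the basis $e_{j-1},e_j$, as
$$
I+\eta_j\Gamma+O(\eps_j^2),\qquad\Gamma:=\begin{pmatrix}-5\tau/4&-1\\1&-5\tau\end{pmatrix}.
$$
The number of other sweeps in the phase is bounded, and each acts on $X_j$ as $I+O(\eps_j)$. Hence
$$
T_j=\exp(\pi\Gamma/2)+O(\eps_j).
$$
Write $\Gamma=-\frac{25}8\tau I+\Gamma_0$. Then $\Gamma_0^2=-\omega^2I$, where $\omega:=\sqrt{1-(15\tau/8)^2}\in(0,1)$. The lower left entry of $\exp(\pi\Gamma/2)$ is thus
$$
\exp(-25\pi\tau/16)\,\frac{\sin(\pi\omega/2)}\omega\ge\exp(-25\pi\tau/16).
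$$
Since $\eps_j\le\eps_*$ for $j\le J$, the claim follows from the strict inequality \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:relay}]
Fix $\eps_*$ as in Proposition~\ref{prop:transfer}. By induction and the invariance noted above, the iterate at the end of phase $j$ lies in
$$
\kappa_1\cdots\kappa_j\,e_j+\spn\{e_{-1},\dots,e_{j-1}\}.
$$
In particular, the $e_J$-coordinate of the final iterate is at least $4^{-\beta J}$.

During the first $J-2$ phases this coordinate is zero, also inside the loops. Indeed, each pair of loops in these phases starts from a point of $\spn\{e_{-1},\dots,e_{J-2}\}$, which is orthogonal to $X_J\oplus Y_J$ and to $X_{J+1}\oplus Y_{J+1}$. Both of these spaces contain $e_J$, and one of them is invariant, together with its orthogonal complement, under every projection of the pair.

The last two phases have at most $Q$ steps, where $Q$ depends only on $M$. During them the running maximum of $\langle y_k,e_J\rangle$ rises from $0$ to at least $4^{-\beta J}$. Some step, say from $k_J$ to $k_J+1$, must raise it by at least $4^{-\beta J}/Q$. This step comes after the first phase, so $k_J\ge\pi/(2\eta_1)$, which is a constant multiple of $4^J$.
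\end{proof}

\subsection{From Slow Feasibility to Slow Optimization}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In the setting of Lemma~\ref{le:relay}, put
$$
b_J:=\max_{k\le k_J}\langle y_k,e_J\rangle+\delta_J/2>0 .
$$

(ii) Let $J\ge3$ be the least integer with $c4^J\ge n$. Start from $x_0:=y_{k_J-n}$, shift the control accordingly, and let $f(x):=(\langle x,e_J\rangle-b_J)_+$. This function vanishes near each of $y_0,\dots,y_{k_J}$. Hence the subgradient steps are zero up to time $n$, so that $x_n=y_{k_J}$ and $x_{n+1}=y_{k_J+1}$. By \eqref{eq:jump},
$$
r(x_n)\ge\|x_{n+1}-x_n\|\ge\delta_J,\qquad f(x_{n+1})\ge\delta_J/2 .
$$
As $4^J=O(n)$, $\beta<50/M$ and $f^*=0$, we obtain \eqref{eq:low} for all large $n$.

(i) We choose $J_1<J_2<\cdots$ inductively. Let $t_\nu$ be the total length of the controls given by Lemma~\ref{le:relay} for $J_1,\dots,J_{\nu-1}$. Since $\beta<1/2$ and $\beta<50/M$, we can take $J=J_\nu$ so large that
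\begin{equation}\label{eq:choice}
t_\nu2^{1-J}\le\delta_J/4\qquad\text{and}\qquad2^{-\nu}\delta_J/4\ge k_J^{-50/M}.
\end{equation}
Let $\HH_\nu$ be the corresponding space, and denote its vectors $e_0$ and $e_J$ by $e^\nu$ and $v^\nu$. In $\HH:=\bigoplus_\nu\HH_\nu$, let $C_i$ be the orthogonal sum of the $i$th subspaces. Concatenate the controls; the result is gradual. Put
$$
x_0:=\sum_{\nu\ge1}2^{-\nu}e^\nu,\qquad f(x):=\sup_{\nu\ge1}\big(\langle x,v^\nu\rangle-2^{-\nu}b_{J_\nu}\big)_+ .
$$
Then $\|x_0\|\le1$, and $f$ is convex, nonnegative and $1$-Lipschitz, with $f(0)=0$.

Fix $\nu$, and write $J=J_\nu$ and $n=t_\nu+k_J$. Let $\{\tilde y_k\}$ be the orbit of $e^\nu$ under the projections alone, for the concatenated control. By nonexpansiveness, each projection increases the distance from $e^\nu$ by at most $r(e^\nu)$. So \eqref{eq:choice} gives $\|\tilde y_k-y_0\|\le\delta_J/4$ for $k\le t_\nu$, and then $\|\tilde y_{t_\nu+k}-y_k\|\le\delta_J/4$ for $0\le k\le k_J+1$. It follows that
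\begin{equation}\label{eq:cross}
\langle\tilde y_k,v^\nu\rangle\le b_J-\delta_J/4\quad(k\le n),\qquad\langle\tilde y_{n+1},v^\nu\rangle\ge b_J+\delta_J/4 .
\end{equation}

If $\langle x,v^\nu\rangle<2^{-\nu}b_J$, then small changes of the $\HH_\nu$-component of $x$ do not change $f(x)$. Hence every subgradient of $f$ at $x$ is orthogonal to $\HH_\nu$. By induction and \eqref{eq:cross}, the $\HH_\nu$-component of $x_k$ is $2^{-\nu}\tilde y_k$ for all $k\le n+1$, whatever the stepsizes. Therefore
$$
r(x_n)\ge2^{-\nu}\|\tilde y_{n+1}-\tilde y_n\|\ge2^{-\nu}\delta_J/2,\qquad f(x_{n+1})\ge2^{-\nu}\delta_J/4 .
$$
Since $n\ge k_J$, \eqref{eq:low} follows from \eqref{eq:choice}.
\end{proof}

\section{Three Sets}\label{sec:three}

The construction of Section~\ref{sec:lower} needs many sets. Here we give two constructions with three subspaces and complete the proof of Theorem~\ref{th:exponent}. In this section $f=0$. Both constructions use the following way of realizing two positive contractions by projections.

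\begin{lemma}\label{le:graphs}
Let $K_1$ and $K_2$ be invertible self-adjoint operators on a Hilbert space $X$ with $0\le K_i\le I$, and let $K_3:=I$. There are closed subspaces $C_1$, $C_2$ and $C_3=X\oplus\{0\}$ of $X\oplus X^2$ with the following properties.
\begin{enumerate}
\item[(i)] For $i\ne l$, projecting a point of $C_l$ onto $C_i$ multiplies its first component by $K_i$.
\item[(ii)] $d_{C_i}^2((x,0))=\langle x,x-K_ix\rangle$ for all $x\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_i$ be the graph of $Z_i:X\to X^2$, where
$$
Z_1x:=((K_1^{-1}-I)^{1/2}x,\,0),\quad Z_2x:=(0,\,(K_2^{-1}-I)^{1/2}x),\quad Z_3:=0.
$$
The first component of $P_{C_i}(x,w)$ is $(I+Z_i^*Z_i)^{-1}(x+Z_i^*w)=K_i(x+Z_i^*w)$. Both claims follow, since $Z_i^*Z_l=0$ for $i\ne l$.
\end{proof}

\subsection{The Smallest Noncyclic Gap}

We aim to prove the following statement.

\begin{proposition}\label{prop:small}
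There is an absolute constant $\eps_0>0$ such that $\theta(M,M+1)\le\frac12-\eps_0$ for all $M\ge3$, even for subspaces.
\end{proposition}

We first construct a gradient flow that switches between two comparable quadratic forms, and along which both forms become large. This is related in spirit to the failure of maximal regularity for time-dependent forms \cite{Fackler}. Let $X:=\ell_2(\ZZ;\CC)$, with basis $\{e_j\}$.

\begin{lemma}\label{le:flow}
There are constants $c>0$, $\rho>1$ and an integer $b\ge2$ with the following property. For each $J\ge1$ there are self-adjoint operators $G_1,G_2$ on $X$ with
$$
I\le G_2\le b^{4J}I,\qquad\tfrac12G_2\le G_1\le2G_2,
$$
and a vector $\xi_0$ with $\|\xi_0\|\le1$, such that the vectors
$$
\xi_j:=\begin{cases}\exp(-b^{1-2j}G_1)\,\xi_{j-1},&j\text{ odd},\\ \exp(-b^{1-2j}G_2)\,\xi_{j-1},&j\text{ even},\end{cases}
$$
satisfy $\|G_2^{1/2}\xi_{2J}\|\ge c\rho^J$.
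\end{lemma}

\begin{proof}
Let $U$ be the shift $Ue_j=e_{j+1}$, and let $\Pi_j$ be the projection onto the coordinates with index less than $j$. On the unit disc consider
$$
\varphi(z):=\Big(\frac{1+z}{1-z}\Big)^{\ii/5}=1+\sum_{k\ge1}\varphi_kz^k .
$$
We have $|\varphi|^{\pm2}\le\exp(\pi/5)<2$. Thus the convolution operator $\Phi:=\varphi(U)$ satisfies $\frac12I\le\Phi^*\Phi\le2I$, and both $\Phi$ and $\Phi^{-1}$ leave each $\ker\Pi_j$ invariant. Let $\Delta$ be the diagonal operator whose $j$th entry is $1$ for $j<0$, $b^{2j}$ for $0\le j\le2J$, and $b^{4J}$ for $j>2J$. Put
$$
G_1:=\Delta^{1/2}\Phi^*\Phi\Delta^{1/2},\qquad G_2:=\Delta,\qquad y^{(j)}:=\Delta^{1/2}\xi_j .
$$

\emph{Step 1: the limit of large $b$.} Let $1\le j\le2J$, and let $\Psi=\Phi$ for odd $j$ and $\Psi=I$ for even $j$. Then
$$
y^{(j)}=\Psi^{-1}\exp(-H_0-H_1)\Psi y^{(j-1)},
$$
where
$$
H_0:=b^{1-2j}\Psi\Delta\Pi_j\Psi^*,\qquad H_1:=b^{1-2j}\Psi\Delta(I-\Pi_j)\Psi^* .
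$$
Both operators are positive semidefinite, and $\|H_0\|\le2/b$. The operator $H_1$ vanishes on the range of $\Pi_j$. On $\ker\Pi_j$ it is at least $(b/2)I$, because the restriction of $\Psi$ to this space has an inverse of norm at most $\sqrt2$. By Duhamel's formula,
$$
\|\exp(-H_0-H_1)-\Pi_j\|\le\|H_0\|+\|\exp(-H_1)-\Pi_j\|\le2/b+\exp(-b/2).
$$
Since $\Phi$ commutes with $U$, the vectors $\hat y^{(l)}:=U^{-2l}y^{(2l)}$ therefore satisfy
\begin{equation}\label{eq:Rl}
\hat y^{(l)}=R_l\,\hat y^{(l-1)},\qquad\|R_l-R\|=O(1/b),\qquad R:=U^{-2}\Pi_2\Phi^{-1}\Pi_1\Phi,
\end{equation}
for $1\le l\le J$, with an absolute implied constant.

\emph{Step 2: $R$ has an eigenvalue greater than one.} The operator $\Phi^{-1}\Pi_1\Phi=I-\Phi^{-1}(I-\Pi_1)\Phi$ keeps the coordinates $y_j$ with $j\le0$ and replaces $y_1$ by $y_1-(\Phi y)_1$. Hence
\begin{equation}\label{eq:R}
Ry=U^{-2}\Pi_1y-\Big(\sum_{k\ge1}\varphi_ky_{1-k}\Big)e_{-1}.
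\end{equation}
Let $z_0:=\tanh(5\pi/4)$. Then $\varphi(\pm z_0)=\pm\ii$, so $\sum_{k\ge1}\varphi_{2k}z_0^{2k}=-1$. By \eqref{eq:R}, the vector $\sum_{k\ge1}z_0^{2k}e_{1-2k}$ is an eigenvector of $R$ with eigenvalue $z_0^{-2}>1$.

\emph{Step 3: the growth survives the perturbation.} By \eqref{eq:R}, $R$ is a contraction plus an operator of rank one. Outside the closed unit disc its spectrum is therefore the zero set of an analytic function that tends to $1$ at infinity, so it is discrete. Choose $\rho\in(1,z_0^{-2})$ such that the circle of radius $\rho$ misses the spectrum.

The associated spectral decomposition $X=X_+\oplus X_-$ has $X_+\ne\{0\}$, where $X_+$ corresponds to the spectrum outside the circle. By the spectral radius formula, there are $\delta>0$ and an equivalent norm $|y|=\max\{|y_+|,|y_-|\}$ such that
$$
|Ry_+|\ge(\rho+\delta)|y_+|,\qquad|Ry_-|\le(\rho-\delta)|y_-| .
$$
None of these objects depends on $b$ or $J$. By \eqref{eq:Rl} we can fix $b$ so large that $|R_l-R|\le\delta$ for all $l$ and $J$. Then $|y_-|\le|y_+|$ implies
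$$
|(R_ly)_-|\le\rho|y|\le|(R_ly)_+| .
$$
Take a unit vector $y^{(0)}\in X_+$ and $\xi_0:=\Delta^{-1/2}y^{(0)}$. By induction $|\hat y^{(J)}|\ge\rho^J|y^{(0)}|$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Take $G_1,G_2$ from Lemma~\ref{le:flow} and put
$$
Q_1:=\tfrac13(2G_1-G_2),\qquad Q_2:=\tfrac13(2G_2-G_1),\qquad\eta:=b^{-10J}.
$$
Then $0\le Q_i\le b^{4J}I$, $G_1=2Q_1+Q_2$ and $G_2=Q_1+2Q_2$. Apply Lemma~\ref{le:graphs} with $K_i:=(I+\eta Q_i)^{-1}$, $i=1,2$, and let $C_i$ be the whole space for $i>3$.

Every concatenation of the two words
$$
(1,2,1,3,4,\dots,M)\qquad\text{and}\qquad(2,1,2,3,4,\dots,M)
$$
has gap $M+1$. On $C_3$, which we identify with $X$, these words act as the contractions
\begin{align*}
K_1K_2K_1&=\exp(-\eta G_1)+O(\eta^2b^{8J}),\\
K_2K_1K_2&=\exp(-\eta G_2)+O(\eta^2b^{8J}),
\end{align*}
with absolute implied constants. Start from $\xi_0$. For $j=1,\dots,2J$, apply the first word if $j$ is odd and the second if $j$ is even, $b^{1-2j}/\eta$ times.

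The run has at most $1/\eta$ words, so its last point $x_n\in X$ satisfies $\|x_n-\xi_{2J}\|=O(b^{-2J})$. Hence $\|G_2^{1/2}x_n\|\ge c\rho^J-O(1)$. Since $I-K_i\ge\frac12\eta Q_i$, Lemma~\ref{le:graphs}(ii) gives $\eta\|G_2^{1/2}x_n\|^2\le6\,r(x_n)^2$. For large $J$ we thus have
$$
r(x_n)\ge\tfrac c3\,b^{-5J}\rho^J,\qquad n\ge b^{10J-1}.
$$
The proposition follows with $\eps_0:=\ln\rho/(10\ln b)$.
\end{proof}

\subsection{Large Gaps}

\begin{proposition}\label{prop:large}
For every integer $q\ge3$ we have $\theta(3,2q+4)\le\ln10/\ln q$, even for subspaces.
\end{proposition}

\begin{proof}
Let $X=\RR^{J+1}$ have the basis $e_0,\dots,e_J$, and put $e_{J+1}:=0$. For $1\le j\le J+1$ let $d_j:=e_{j-1}-e_j$ and $\gamma_j:=q^{j-J-2}$. Apply Lemma~\ref{le:graphs} to
$$
K_1:=I-\sum_{j\text{ odd}}\gamma_jd_jd_j^{\top},\qquad K_2:=I-\sum_{j\text{ even}}\gamma_jd_jd_j^{\top}.
$$
These matrices are positive definite and have nonnegative entries.

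Start from $e_0$ and run phases $j=1,\dots,J$. For odd $j$, phase $j$ consists of $1/\gamma_{j+1}$ repetitions of the word formed by $q$ copies of $(1,3)$ and one copy of $(2,3)$. For even $j$ we interchange $1$ and $2$. This control has gap $2q+4$.

In phase $j$, the matrix that is applied only $1/\gamma_{j+1}$ times has diagonal entries at least $1-\gamma_{j+1}$ at $e_{j-1}$ and $e_j$. The other matrix is applied $1/\gamma_j$ times, and it acts on $\spn\{e_{j-1},e_j\}$ as $I-\gamma_jd_jd_j^\top$. As all entries are nonnegative, the $(j,j-1)$ entry of the product over the phase is at least
$$
(1-\gamma_{j+1})^{1/\gamma_{j+1}}\cdot\frac{1-(1-2\gamma_j)^{1/\gamma_j}}2\ge\frac14\cdot\frac{1-\exp(-2)}2>\frac1{10}.
$$
So the last point satisfies $\langle x_n,e_J\rangle\ge10^{-J}$. Since $d_{J+1}=e_J$, Lemma~\ref{le:graphs}(ii) gives $r(x_n)\ge q^{-1/2}10^{-J}$. On the other hand $n\ge q^J$, and the claim follows.
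\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exponent}]
The lower bound is \eqref{eq:up1} with $f=0$. The exponent $\theta(M,p)$ is nonincreasing in $p$, so Proposition~\ref{prop:small} gives the bound $\frac12-\eps_0$. This also gives the bound $50/M$ for $M<100$ and the bound $3/\ln p$ for $p<100$, since these numbers exceed $1/2$.

For $M\ge100$, Lemma~\ref{le:relay} gives $W_{M,M+1}(k_J)\ge c4^{-\beta J}$ with $k_J\ge c4^J$. Hence $\theta(M,M+1)\le\beta<50/M$. For $p\ge100$, we apply Proposition~\ref{prop:large} with $q=\lfloor p/2\rfloor-2\ge p^{4/5}$ and use $\frac54\ln10<3$.
\end{proof}

\section{Consequences and Limitations}\label{sec:gen}

\subsection{Norm Convergence}

Let the sets $C_i$ be closed subspaces, let $f=0$, and let $x_0\in C_1^\perp+\dots+C_M^\perp$. For the cyclic control, Borodin and Kopeck\'a \cite{BK} proved that $\|x_n\|=O(n^{-1/(4M\sqrt M+2)})$ and asked for the best exponent. Reich and Zalas \cite[Theorem~4.3]{RZ} showed that it is $1/2$, so that the dependence on $M$ disappears. For almost cyclic controls the dependence is real.

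\begin{proposition}\label{prop:norm}
Let $f=0$.
\begin{enumerate}
\item[(i)] If $C_1,\dots,C_M$ are closed subspaces, $x_0=\sum_iu_i$ with $u_i\in C_i^\perp$, and the control has gap $p$, then
$$
\|x_n\|\le9\sqrt p\,n^{-1/(34p)}\sum_i\|u_i\|,\qquad n\ge p.
$$
\item[(ii)] For $M\ge100$ and every sufficiently large $n$, there are $M$ subspaces of a space of dimension $O(\log n)$, a control with gap $M+1$, and a unit vector $x_0$ in one of the spaces $C_i^\perp$, such that $\|x_n\|\ge n^{-50/M}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $T$ be a product of $n$ projections along a control with gap $p$. Then $T^*$ is the product along the reversed control, which also has gap $p$, and
$$
\max_i\|T(I-P_{C_i})\|=\max_i\|(I-P_{C_i})T^*\|=\sup_{\|x\|\le1}r(T^*x).
$$
Now (i) follows from \eqref{eq:up1}. For (ii), let $T^*$ be the product of the first $n$ projections in the proof of Theorem~\ref{th:lower}(ii).
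\end{proof}

\subsection{Block Coordinate Descent}

Consider the convex quadratic function
$$
g(u_1,\dots,u_M):=\tfrac12\|u_1+\dots+u_M\|^2\quad\text{on }C_1^\perp\times\dots\times C_M^\perp .
$$
The diagonal blocks of its Hessian are identities. Exact minimization in the $i$th block replaces $x=\sum_lu_l$ by $P_{C_i}x$. Thus Proposition~\ref{prop:norm}(ii) gives, for $M\ge100$ and each large $n$, an instance on which block coordinate descent with gap $M+1$ starts within distance $1$ of a minimizer and has error at least $\frac12n^{-100/M}$ after $n$ updates.

The known $O(1/n)$ bounds for cyclic and almost cyclic block coordinate descent \cite{BT,HWRL} involve the largest distance from the initial sublevel set to the minimizers. For almost cyclic controls, this quantity therefore cannot be replaced by the distance from the starting point, even at the cost of a constant depending on $M$.

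\begin{remark}
The slow rates concern the last iterate, and averaging avoids them. In Theorem~\ref{th:upper}, let $n$ be a multiple of $p$ and let $\lambda_k=n^{-1/2}$ for all $k$, so that $D$ does not depend on $n$. For $\bar x:=\frac1n\sum_{k<n}x_k$, convexity and Lemma~\ref{le:blocks}(i),(ii) give
$$
f(\bar x)-f^*\le\frac{4D^2}{\sqrt n},\qquad r(\bar x)\le\frac{5pD}{\sqrt n}.
$$
Hence, in the worst case, averaging gains a power of $n$ for \eqref{PA} with many sets and an almost cyclic control. For the ordinary subgradient method it gains only a logarithm \cite{ZG}.
\end{remark}

\begin{remark}
Our results leave open the order of $\theta(M,p)$ for fixed $M$ and large $p$. For three sets it lies between $1/(34p)$ and $3/\ln p$. They also leave open the best rate in a fixed finite dimension, since the dimension in Theorem~\ref{th:lower}(ii) grows with $n$.
\end{remark}

\end{document}
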